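# A SHORT REGRET PROOF FOR DISTRIBUTED ONLINE LEARNING OF THE SHORTEST PATH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the problem of learning a shortest path by local message exchange when the edge weights are random with unknown distributions. Tehrani and Zhao proposed the algorithm DBFL for this problem and sketched a proof that its regret and message complexity are logarithmic in time and polynomial in the network size. We give a short and complete proof of their theorem. It replaces the barycentric spanner by a count of the paths, and its only outside ingredient is Hoeffding's inequality. The constants are explicit, and the factor $2d^2$ in the exploration rate can be lowered to $d+1$, where $d$ is the dimension of the path set.

***Index Terms*—Online routing, multi-armed bandit, distributed Bellman-Ford algorithm, forced exploration.**

## I. INTRODUCTION

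A source sends a stream of packets to a destination across an undirected network. Each hop has a random cost with an unknown distribution, and each node can talk only to its neighbors. The nodes wish to learn the path of least expected cost while paying little for their mistakes and exchanging few messages.

### I-A. Learning the Shortest Path by Direct Comparison

Distributed Bellman-Ford with Learning (DBFL), due to Tehrani and Zhao [1], sends about $G\log T$ of the first $T$ packets through a least traversed edge. It routes the others by Bellman-Ford on the sample means. Theorem 1 of [1] states that, for an explicit $G$, the regret is $O(G|V|\log T)$ and the number of messages is $O(G|V|^2\log T)$.

The sketch in [1] treats separately exploration, routing before Bellman-Ford converges, and routing after it converges. The second part rests on a lemma whose proof is omitted. The third uses a barycentric spanner, which is a basis of paths in which every path has coefficients in $[-1,1]$.

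We need no such basis. Exploration never looks at the weights, so the sample sizes are deterministic, and one use of Hoeffding's inequality compares any given path with the best one. A path set of dimension $d$ has at most $2^d$ members, so a union bound finishes the comparison. It gives fewer than two wrong choices in expectation over the whole infinite horizon, where [1] states $2d\log T$. One count of hops covers all the remaining regret.

### I-B. Related Work

We know of no proof of the theorem other than the sketch in [1]. The closest detailed argument is that of Liu and Zhao [2] for a centralized learner. They take a barycentric spanner, a tool of Awerbuch and Kleinberg [3], estimate each of its paths to within $c/(2d)$, where $c$ is the gap, and interpolate. Zhu and Modiano [4] obtain a deviation bound uniform over paths by combining spanners with least squares. In both works only end-to-end costs are observed, so the spanner is part of the algorithm. In DBFL it appears only in the analysis.

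One can also avoid spanners by estimating every edge accurately, as is usual for combinatorial bandits [5]. For paths of $L$ edges this takes a number of samples proportional to $L^2$. The count guaranteed in [1] is proportional to $Ld^2$, so that argument misses the theorem when $L\gg d^2$. Other routing policies, including a hop-by-hop one, are studied in [6].

Our ingredients are all known. Following a deterministic exploration schedule with Hoeffding's inequality and a union bound is the method of Vakili, Liu and Zhao [7]. The bound $2^d$ is usually credited to Odlyzko [8]. Lemma 1 uses the standard argument for Bellman-Ford from arbitrary initial values [9], [10], and Lemma 2 is textbook flooding [11]. Both are proved in full. Our contribution is the observation that these suffice.

## II. PROBLEM STATEMENT

Let $(V,E)$ be a connected undirected graph with source $S$ and destination $F\ne S$. Each traversal of an edge costs a fresh draw, independent of the past, from that edge's unknown distribution on $[d_{\min},d_{\max}]$, where $0<d_{\min}<d_{\max}$. Put

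$$\Delta=d_{\max}-d_{\min},\qquad K=\Big\lceil \frac{d_{\max}}{d_{\min}}|V|\Big\rceil\ge |V| .$$

Let $\mathcal P$ be the set of simple paths from $S$ to $F$, viewed as vectors in $\{0,1\}^E$, and let $d$ be the dimension of its linear span. Let $L\le|E|$ bound the number of edges of a path in $\mathcal P$. Let $C^*$ be the least expected cost of a path, and let $c>0$ be such that every suboptimal path has expected cost at least $C^*+c$. If packet $t$ pays $C(t)$ in total, loops included, the regret is

$$R(T)=\mathbb E\Big[\sum_{t=1}^T C(t)\Big]-TC^* .$$

Timing is left implicit in [1], and we fix it as follows. Packets are sent one after another, as in [6], and a packet makes one hop per time slot. A message is a broadcast from a node to its neighbors and arrives within the slot. Ties, and the order of events within a slot, are settled by fixed rules. Sec. IV-C treats other readings of the model.

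## III. DISTRIBUTED BELLMAN-FORD UNDER FIXED WEIGHTS

Suppose the edges have fixed weights $w_{ij}\in[d_{\min},d_{\max}]$. The destination holds $D_F=0$, and every other node $i$ holds a value $D_i\ge0$ known to its neighbors. Once per slot, each $i\neq F$ sets

$$D_i\leftarrow\min_{j\in\mathcal N(i)}\,[\,w_{ij}+D_j\,],\tag{1}$$

where $\mathcal N(i)$ is its set of neighbors. It takes a minimizer as its next hop and broadcasts $D_i$ if the value has changed.

**Lemma 1:** *From any nonnegative initial values, after $K$ slots no more messages are sent and the next hops lead to $F$ along shortest paths.*

*Proof:* Let $\delta_i$ be the distance from $i$ to $F$. We claim that at all times after slot $k$,

- (a) $D_i\ge\min\{\delta_i,\,k\,d_{\min}\}$ for all $i$;
- (b) $D_i\le\delta_i$ if $i$ has a shortest path to $F$ with at most $k$ edges.

Both hold for $k=0$, and both always hold at $F$. Assume them for $k$, and consider an update in slot $k+1$ or later. Each term in (1) is at least

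$$\min\{w_{ij}+\delta_j,\;w_{ij}+k\,d_{\min}\}\ge\min\{\delta_i,\,(k+1)d_{\min}\},$$

which gives (a). Taking $j$ to be the next node on a shortest path with at most $k+1$ edges gives (b).

Now $K-1\ge|V|-1$ and $(K-1)d_{\min}\ge(|V|-1)d_{\max}\ge\delta_i$. Hence $D_i=\delta_i$ for all $i$ after slot $K-1$. From slot $K$ on, no update changes a value, and each selects a next hop $j$ with $\delta_i=w_{ij}+\delta_j$. ■

## IV. DISTRIBUTED BELLMAN-FORD UNDER LEARNED WEIGHTS

### IV-A. The DBFL Algorithm

The two ends of each edge $e$ keep the number $n_e$ of weights recorded on it and their average $\hat w_e$. While $n_e=0$, the estimate $\hat w_e$ is any value in $[d_{\min},d_{\max}]$. The nodes run (1) on these estimates.

Let $\mathcal E(t)$ be the set of exploration packets among the first $t$. Given a parameter $G$, packet $t>1$ explores if and only if

$$|\mathcal E(t-1)|<G\log t.\tag{2}$$

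Otherwise it exploits. Packet 1 may be of either type.

An exploitation packet follows the current next hops, whether or not they have converged. An exploration packet carries a header that steers it across an edge of minimum count. There the header is removed, and the packet becomes an ordinary exploitation packet. A hop is therefore recorded exactly when the header is on, and its sender reports the weight to the receiver in one message.

The node that removes the header starts a run of the least traversed edge (LTE) procedure, which has two rules.

1. On first learning of the run, node $i$ sets $m_i=\min_{j\in\mathcal N(i)}n_{ij}$, points $o_i$ at a minimizer, and broadcasts $m_i$.
2. On hearing in this run a value $m_j<m_i$ from a neighbor $j$, it sets $m_i=m_j$ and $o_i=j$, and broadcasts $m_i$.

A node that never applies rule 2 is a *root*. The next exploration packet leaves after the run has ended. It follows the pointers $o_i$ and loses its header after the hop out of the first root it meets. Initially all counts are zero and every node is a root.

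These are the two updates in [1, Fig. 2], except that every node resets and speaks at least once per run. A correction of this kind is needed. On the line $S$–$a$–$F$, when the edge $Sa$ is first counted, the printed version has $S$ reset to 1 while $a$ stays silent at 0, so $S$ misses the minimum.

**Lemma 2:** *A run of LTE uses at most $|V|^2$ messages. The resulting header route is a simple path whose last edge has minimum count.*

*Proof:* Each node broadcasts a strictly decreasing sequence drawn from the at most $|V|$ values set in rule 1. This bounds the messages. At the end neighbors agree, so every node holds $\min_e n_e$, and the roots are exactly the endpoints of the edges of minimum count. A non-root points to a neighbor that reached the final value before it did. The pointers therefore lead from $S$ through distinct non-roots to a root, and then across an edge of minimum count to another root. ■

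### IV-B. Regret and Message Complexity

We use Hoeffding's inequality [12, Theorem 2]: if $Z$ is a sum of independent random variables confined to intervals of lengths $r_1,r_2,\dots$, then for $c>0$,

$$\Pr(Z\le\mathbb EZ-c)\le\exp\Big(-2c^2\Big/\sum\nolimits_k r_k^2\Big).$$

**Theorem 1:** *Suppose that*

$$G\ge\Big(\frac{(d+1)L\Delta^2}{c^2}+\frac1{\log2}\Big)|E|.\tag{3}$$

*Then for every $T\ge1$, DBFL satisfies*

$$R(T)\le 3Kd_{\max}\,(G\log T+3),$$

*and it sends at most $4K|V|(G\log T+2)$ messages while delivering $T$ packets.*

Since $2d^2\ge d+1$, the choice $G=(2L\Delta^2d^2/c^2+1/\log 2)|E|$ of [1] satisfies (3). For $T\ge2$ we have $G\log T\ge1$. The regret is thus $O(G|V|\log T)$ and the message complexity is $O(G|V|^2\log T)$, with constants depending only on $d_{\min}$ and $d_{\max}$. This is Theorem 1 of [1]. For fixed $c$, the bounds $L,d\le|E|$ give its worst case $O(|E|^4|V|\log T)$, which becomes $O(|E|^3|V|\log T)$ if equality is taken in (3).

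*Proof:*

*Step 1: counting hops and messages.* Start a new *phase* at the departure of packet 1 and of each exploration packet. By (2), the first $T$ packets occupy at most $G\log T+2$ phases.

By Lemma 2, the estimates can change only in the first $|V|\le K$ slots of a phase. By Lemma 1, Bellman-Ford is therefore silent and exact after the first $2K$ slots. Adding the messages of Bellman-Ford, of LTE and of the reports, a phase uses at most

$$2K|V|+|V|^2+|V|\le4K|V|$$

messages. This proves the message bound.

Call a packet *early* if it departs in the first $2K$ slots of its phase, and *late* otherwise. The early packets of a phase make at most $2K$ hops in those slots. At most one of them is still traveling afterwards, and it needs fewer than $|V|\le K$ further hops. So the early packets cost at most $3Kd_{\max}$ per phase. A late packet is an exploitation packet with $t>1$, and it follows a path that is shortest under the estimates.

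*Step 2: counting samples.* Neither (2) nor LTE looks at a weight. Hence all header routes and all counts are deterministic, and the recorded weights are independent. Each exploration packet increments an edge of minimum count, so the minimum rises at least once in every $|E|$ exploration packets. When an exploitation packet $t>1$ departs, (2), (3) and $\log t\ge\log2$ therefore give, for every edge $e$,

$$n_e\ge\Big\lfloor\frac{G\log t}{|E|}\Big\rfloor\ge n:=\frac{(d+1)L\Delta^2}{c^2}\log t.\tag{4}$$

*Step 3: counting paths.* Fix such a $t$, an optimal path $p^*$ and a suboptimal path $p$. The difference of their estimated costs,

$$Z_p=\sum_{e\in p\setminus p^*}\hat w_e-\sum_{e\in p^*\setminus p}\hat w_e,$$

has mean at least $c$. It involves at most $2L$ edges, and edge $e$ contributes $n_e$ independent terms of range $\Delta/n_e$. The squared ranges thus add up to at most $2L\Delta^2/n$, and Hoeffding's inequality gives

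$$\Pr(Z_p\le0)\le\exp\Big(-\frac{c^2n}{L\Delta^2}\Big)=t^{-(d+1)}.\tag{5}$$

The matrix whose rows are the paths in $\mathcal P$ has rank $d$, so some $d$ of its columns span the rest. A path is determined by its entries in these columns, each of which is 0 or 1. Hence $|\mathcal P|\le2^d$. The event $B_t$ that $Z_p\le0$ for some suboptimal $p$ therefore satisfies

$$\Pr(B_t)\le\frac1t\Big(\frac2t\Big)^d\le\frac2{t^2}.\tag{6}$$

The history at the departure of packet $t$ determines whether it is late and, if so, its path. Given this history, a late packet has expected cost $C^*$ outside $B_t$, and at most $|V|d_{\max}$ on $B_t$. Together with Step 1 and $\sum_{t\ge2}t^{-2}<1$, this yields

$$R(T)\le3Kd_{\max}(G\log T+2)+|V|d_{\max}\sum_{t\ge2}\frac2{t^2}\le3Kd_{\max}(G\log T+3).\qquad■$$

### IV-C. Other Readings of the Model

The proof is complete. The following remarks concern three points on which [1] can be read differently.

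*Recording the whole trip.* Suppose that the hops of an exploration packet after header removal are recorded too, and that they are entered, and LTE is run, upon delivery. By Step 1, delivery takes at most $3K$ slots. Step 1 then holds with $4K$ in place of $2K$ and with at most $3K$ reports per phase. The bound (4) also holds, but the counts are now random.

As in [13], draw the sequence of recorded weights of each edge in advance and take a union bound over the counts. Every count is at most $N_t=3K(G\log t+1)$, so we apply (5) to at most $N_t^{2L}$ count vectors on the edges of $Z_p$. This multiplies (6) by a polynomial in $\log t$, and the series still converges. Both orders of growth persist. The regret gains an additive constant that depends on the instance but not on $T$.

*Several packets in transit.* The sketch in [1] charges a constant for each packet that misses an optimal path. Under that accounting, the source may release an exploitation packet in every slot. Only packets that depart in the first $2K$ or the last $|V|$ slots of a phase can fail to follow an estimated shortest path. By (6), the expected number of charged packets is at most $3K(G\log T+2)+2$, which is again $O(G|V|\log T)$.

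*Dependence between edges.* If the vector of edge weights is i.i.d. over slots, our assumption holds whatever the correlation between edges, because each slot contains at most one hop. If instead one weight vector is drawn per packet, with independent coordinates, the proof is unchanged, because a header route repeats no edge. If the vector is drawn per packet and its coordinates may be correlated, the statement in [1] is false, as the next example shows.

Let $q=1/25$ and $L=64/q^2$. Join $S$ to $F$ by two internally disjoint paths of $L$ edges, forming a cycle, and attach $L$ pendant edges of weight 2 to $S$. On the first path every weight is $2-q/2$. On the second, all weights equal 1 with probability $q$, and all equal 2 otherwise. The second path is optimal. With $\Delta=1$, $d=2$ and $c=qL/2$, the value of $G$ in [1] is less than $6L$.

A header crosses at most one pendant edge, so after $T$ packets the minimum count $m$ is at most $6\log T+1$. Two cycle edges that meet away from $S$ have counts within 1 of each other, since a header that crosses only one of them ends on it, and that edge had minimum count. The last cycle edge crossed by a header has count at most $m+1$. So every cycle edge has count at most $m+2L$, and at most $2(m+2L)\le12\log T+O(1)$ headers enter the cycle.

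With probability at least $(1-q)^{12\log T+O(1)}=\Omega(T^{-1/2})$, none of these headers sees the weight 1. All $T-O(\log T)$ late packets then take the wrong path, so $R(T)=\Omega(\sqrt T)$.

## V. CONCLUSION

The regret and message bounds of DBFL follow from Hoeffding's inequality and three counts: hops per phase, samples per edge, and paths in a subspace of dimension $d$. The argument needs no barycentric spanner and shows that less exploration suffices than was prescribed in [1].
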